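# Message-Optimal Distributed Online Convex Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—In adversarial distributed online convex optimization (DOCO), the minimax regret of $n$ learners over $T$ time slots on a network of diameter $D$ is $\Theta(n\sqrt{DT})$. The best known algorithm attains it with $\mathcal{O}(nT/D)$ messages, which is optimal when communication is scheduled in advance. We show that, over long horizons, $\Theta(T)$ messages are necessary and sufficient on every connected network when the schedule may react to the losses. The saving is a factor of $n$ on a clique. It holds for nonsmooth convex losses, with gradient-sized messages, against an adversary who reads every message. More generally, regret of order $nT/\sqrt K$ in dimension $d\le K$ costs $DK+n\sqrt{dK}$ messages of unrestricted length, up to constants and a factor $\sqrt{\ln K}$ in the second term. Our algorithm leaves most models stale and moves one group of learners per round, so that a regret-weighted average of the models follows a reference point. We also prove that the saving is impossible for static algorithms, for deterministic algorithms, and for algorithms in which all learners play the same model.**

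***Index Terms*—Message complexity, distributed online learning, adaptive adversary, event-triggered communication.**

## I. Introduction

In DOCO, each learner observes only its own losses but is judged on the sum of everyone's losses. The learners must therefore communicate, and in robot or sensor networks the number of messages is often the scarce resource.

Liu et al. [1] study this resource under *static* communication patterns, which fix in advance who sends to whom and when. Their algorithm DB-TDOCO has two tunings. One sends $\mathcal{O}(T)$ messages and has regret $\mathcal{O}(n^{3/2}\sqrt T)$. The other has the optimal regret $\mathcal{O}(n\sqrt{DT})$ and sends $\mathcal{O}(nT/D)$ messages. A well-connected network can thus learn faster, but it pays more to do so. We ask whether this payment is needed:

*Can every network attain its own minimax regret with $\mathcal{O}(T)$ messages?*

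There is reason to expect a negative answer. The adversary of [1] sees past models and messages. On a clique, it can force any learner of its choice to receive $\Omega(T)$ messages or suffer high regret, and there are $n$ learners to protect.

The answer is nevertheless positive, because the adversary cannot attack all learners at once. They are all charged the same global loss. If a weighted average of their deviations from a good model is zero, then a linear loss that hurts some of them helps others. We give larger weights to the learners who have been hurt, and we show that one update per round keeps the weighted deviation at zero. For convex losses, disagreement has a further cost. We control it by keeping the models in an ellipsoid whose shape adapts to the curvature seen so far.

We also prove nearly matching lower bounds for every network and every regret level. Table I gives the results at the minimax regret.

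**TABLE I.** Messages for regret $\mathcal{O}(n\sqrt{DT})$ on any connected network, when $d\le T/D$ and $T/D$ exceeds a large constant.

| Algorithms | Messages |
|---|---|
| DB-TDOCO [1] | $\mathcal{O}(nT/D)$ |
| Static, deterministic, or common-model (**Thm. 2**) | $\Omega(nT/D)$ |
| All algorithms (**Thm. 1**) | $\Omega(T+n\sqrt{dT/D})$ |
| Ours, unrestricted message length (**Thm. 3**) | $\mathcal{O}(T+n\sqrt{d(T/D)\ln T})$ |
| Ours, $\mathcal{O}(d)$ numbers per message (**Thm. 3**) | $\mathcal{O}(T+nd\sqrt{(T/D)\ln T})$ |

## II. Related Work

Gossip algorithms for DOCO go back to Yan et al. [2]. Wan et al. [3] obtain nearly optimal regret in terms of the spectral gap, and Yang et al. [4] extend this to compressed messages. These methods use every edge in every slot. Wan et al. [5] bound regret in terms of communication rounds. The closest work is [1], which counts individual messages. Event-triggered rules have been analyzed in [6], [7]. To our knowledge, no earlier algorithm attains the minimax regret against the adversary of [1] with $o(nT/D)$ messages.

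Kanade et al. [8] study distributed experts with one prediction per slot. They observe that a predicting coordinator can sample the feedback, as in label-efficient prediction [9]. We collect gradients in the same way. Our main difficulty is in the opposite direction, namely keeping $n$ predictors up to date.

A second related area limits how often a single learner changes its model. With $S$ switches, the minimax regret is $\Theta(T/\sqrt S)$ against an adversary who sees the current model [10]. Against an oblivious adversary it is $\Omega(T/S)$ [11] and $\tilde{\mathcal{O}}(\sqrt T+\sqrt d\,T/S)$ [12].

We borrow the regularized Gibbs distribution used in [12], [13], although we play points near its mean instead of samples from it. Making a regret-weighted average vanish is Blackwell's condition [14] with an exponential potential [15]. Running interleaved copies to absorb delay is due to Weinberger and Ordentlich [16], and blocked updates on a BFS tree appear in [1]. The new ingredients are the maintenance of Blackwell's condition with one update per round and the treatment of the resulting disagreement under nonsmooth losses.

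## III. Problem Formulation

**Network:** There are $n\ge2$ learners on a known connected undirected graph of diameter $D$.

**Conditions on loss functions:** The feasible region $\mathcal C$ is a compact convex subset of the unit ball of $\mathbb R^d$. Losses are convex and $1$-Lipschitz on $\mathcal C$ in the Euclidean norm $|\cdot|$. We write $\nabla$ for the subgradient of least norm and $y_+=\max\{y,0\}$.

**Feedback setting:** In slot $t\in[T]$, learner $i$ chooses a model $x_t^i\in\mathcal C$ while the adversary chooses losses $f_t^1,\dots,f_t^n$. Learner $i$ then observes $f_t^i$ and may send messages to its neighbors, which arrive before the next slot.

The adversary knows the algorithm and all earlier losses, models, and messages, including their contents. Learners have independent private randomness. Shared randomness is allowed if the adversary also sees it.

**Communication pattern:** A learner may decide whether to send on the basis of everything it knows, so silence can carry information. An algorithm is *static* if the slots, senders, and recipients of its messages are fixed before the run, possibly at random. It is *common-model* if $x_t^1=\dots=x_t^n$ almost surely for all $t$.

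**Performance metrics:** With $f_t=\sum_jf_t^j$, the regret of learner $i$ is
$$\mathcal R_i=\sum_{t=1}^Tf_t(x_t^i)-\min_{u\in\mathcal C}\sum_{t=1}^Tf_t(u).$$
Each transmission over one edge counts as one message. A message is *short* if it consists of $\mathcal{O}(d)$ real numbers. Local computation is not counted. All constants hidden by asymptotic notation are absolute.

We will use Khintchine's inequality [18]: for $\xi$ uniform on $\{\pm1\}^m$ and $v\in\mathbb R^m$,
$$\mathbb E|\langle v,\xi\rangle|\ge |v|/\sqrt2. \tag{1}$$

## IV. Communication Complexity Lower Bounds

Fix an integer $1\le K\le T$ and put $d'=\min\{d,K\}$. In this section the losses are linear, message length is unrestricted, and
$$\mathcal C=[-1/\sqrt{d'},1/\sqrt{d'}]^{d'}\times\{0\}^{d-d'}.$$
Call an algorithm *$(K,r)$-efficient* if, against every adversary, it sends at most $r$ messages in expectation and satisfies $\mathbb E\mathcal R_i<nT/(256\sqrt K)$ for all $i$.

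### A. Communication Complexity for General Algorithms

**Theorem 1:** *On every connected network, a $(K,r)$-efficient algorithm has*
$$r\ge\max\left\{\frac{DK}{16},\ \frac{n\sqrt{d'K}}{24}\right\}.$$
*The second bound needs only an oblivious adversary.*

The first term is the cost of protecting one learner under attack. The second is the cost of keeping everyone roughly informed.

**Proof of Theorem 1.**

*1) Coupling two executions:* A learner's *local history* consists of its losses, its models, the messages it has sent and received, and any shared randomness. We may assume that each action is drawn with fresh coins from a distribution determined by the local history. This is Kuhn's equivalence of mixed and behavioral strategies under perfect recall, which holds for standard Borel action spaces [17]. It preserves the law of the execution against every adversary.

Divide the first $KL$ slots into $K$ windows of length $L=\lfloor T/K\rfloor\ge T/(2K)$. All later losses are zero. Suppose that the adversary draws an independent uniform sign $\epsilon$ at the start of a window. Fixing the earlier history and the learners' coins for the window defines two *branches*, one for each sign. We use two facts.

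- **(B1)** If $X$ counts messages of some kind in the window and $X^\pm$ are its values in the branches, then $\mathbb E[X^++X^-]=2\mathbb EX$.
- **(B2)** Suppose that a set $U$ of learners has zero losses in the window and that no message enters $U$ in either branch. Then the local histories in $U$ agree in the two branches, by induction over the slots.

*2) Lower bounding the regret by a potential:* Let $v$ be the unit vector whose first $d'$ coordinates equal $1/\sqrt{d'}$. Then $\langle v,x\rangle$ ranges over $[-1,1]$ on $\mathcal C$. Fix a target learner $o$, and let $\mu_t$ be the conditional mean of $\langle v,x_t^o\rangle$ given the history before slot $t$. It depends only on the local history of $o$, and the adversary can compute it.

Consider global losses $f_t(x)=s\,g_t\langle v,x\rangle$ with $s>0$ fixed and $|g_t|\le1$. Let $A_k$ be the sum of $g_t$ over the first $k$ windows, and let $\rho=L\sqrt K$. Window $k$ is *active* if $|A_{k-1}|<\rho$. In inactive windows we set $g_t=0$. For $t$ in window $k$, define
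$$\zeta_t=\mu_t+A_{k-1}/(2\rho).$$

We claim that if $\sum_tg_t\zeta_t\ge0$ in every window, then
$$\mathbb E\mathcal R_o\ge s\,\mathbb E\left[\frac{|A_K|}2+\sum_{k=1}^K\frac{(A_k-A_{k-1})^2}{4\rho}\right]. \tag{2}$$
Indeed, $\mathbb E\mathcal R_o=s\,\mathbb E[\sum_tg_t\mu_t+|A_K|]$. Within window $k$,
$$\sum_tg_t\mu_t+\frac{A_k^2-A_{k-1}^2}{4\rho}=\sum_tg_t\zeta_t+\frac{(A_k-A_{k-1})^2}{4\rho}.$$
Sum over $k$. Since $|A_K|\le\rho+L\le2\rho$, we have $|A_K|-A_K^2/(4\rho)\ge|A_K|/2$, which gives (2).

*3) Constructing adaptive losses:* Let $S$ be a set of $s\ge n/2$ learners with $o\notin S$. In each active window, the *probing adversary* draws $\epsilon$ and gives every learner in $S$ the loss $g_t\langle v,\cdot\rangle$, where
$$g_t=\epsilon\cdot\mathbf 1\{\epsilon\zeta_t\ge0\}.$$
All other losses are zero. Thus (2) applies.

Call an active window *exposed* if the sequence $(\mu_t)$ differs between its branches. This event does not depend on $\epsilon$. In an active unexposed window, each slot has $g_t\ne0$ in at least one branch. The two values of $|A_k-A_{k-1}|$ therefore sum to at least $L$, and their squares average at least $L^2/4$. We deduce that
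$$\mathbb E[\#\text{ exposed windows}]\le K/4\quad\Longrightarrow\quad\mathbb E\mathcal R_o\ge\frac{s\rho}{64}\ge\frac{nT}{256\sqrt K}. \tag{3}$$
To see this, suppose first that some window is inactive with probability at least $1/2$. Then the first term of (2) gives $s\rho/4$. Otherwise at least $K/4$ windows are active and unexposed in expectation, and the second term gives $sKL^2/(64\rho)=s\rho/64$.

*4) Choosing the target:* Take two learners at distance $D$, and let $m=\lceil D/2\rceil$. Every learner is at distance at least $m$ from one of the two. So one of them, $o$, has a set $S$ of at least $n/2$ learners at distance at least $m$.

For $j\in[m]$, consider the edges joining distance $j-1$ from $o$ to distance $j$. These $m$ cuts are disjoint. By (B2), in an exposed window each cut carries a message in some branch. By (B1), the expected number of exposed windows is at most $2r/m$. Now (3) forces $r>mK/8\ge DK/16$.

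*5) Constructing oblivious losses:* Let $S$ be any set of $s=\lceil n/2\rceil$ learners. Assign $J=\lfloor K/d'\rfloor$ windows to each of the first $d'$ coordinates. In a window assigned to coordinate $j$, all learners in $S$ receive the loss $x\mapsto\epsilon x_j$. All other losses are zero. By (1), the best fixed model has expected loss at most
$$-sL\sqrt{d'J/2}\le-sL\sqrt K/2.$$

Some learner $i\notin S$ receives at most $3r/n$ messages in expectation. Its loss in a window, averaged over the two branches, is at least $-sL/\sqrt{d'}$. By (B2), this average is zero unless $i$ receives a message in some branch. Hence (B1) gives
$$\mathbb E\mathcal R_i\ge sL\left(\frac{\sqrt K}2-\frac{6r}{n\sqrt{d'}}\right).$$
If $r\le n\sqrt{d'K}/24$, this is at least $nT/(16\sqrt K)$, a contradiction. ∎

The choice in step 4 also gives the standard delay bound on every network. For $T\ge D$, give $S$ the loss $\epsilon\langle v,\cdot\rangle$ with a fresh sign every $m$ slots. No sign can influence $o$ before it expires. By (1), $\mathbb E\mathcal R_o=\Omega(n\sqrt{DT})$ regardless of communication.

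### B. Communication Complexity for Restricted Algorithms

**Theorem 2:** *On every connected network, a $(K,r)$-efficient algorithm has $r\ge nK/32$ if it is static, if it is common-model, or if it is deterministic.*

Any asymptotic improvement over DB-TDOCO must therefore react to the losses, use randomness, and let the learners disagree.

**Proof of Theorem 2.**

*1) Static algorithms:* Some learner $o$ receives at most $r/n$ messages in expectation, whatever the adversary does. Use the probing adversary with all other learners in $S$. By (B1) and (B2), at most $2r/n$ windows are exposed in expectation. So (3) gives $r>nK/8$.

*2) Common-model algorithms:* Use the probing adversary with any $S$ of size $\lceil n/2\rceil$ and any $o\notin S$. All learners have the same conditional mean $\mu_t$. By (B2), a window is exposed only if every learner outside $S$ receives a message in some branch. At most $2r/\lfloor n/2\rfloor\le6r/n$ windows are exposed in expectation, so $r>nK/24$.

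*3) Deterministic algorithms:* For $n=2$, use Theorem 1. Otherwise choose $o$ and a set $S\not\ni o$ of even size $s\ge n/2$. In an active window, learner $j\in S$ will receive a constant loss $\epsilon_j\langle v,\cdot\rangle$ with $\epsilon_j=\pm1$, and all other losses will be zero. Thus $g_t=\sum_j\epsilon_j/s$.

The adversary chooses the signs by simulating the window beforehand. Initially all learners in $S$ are *free*. In each simulated slot it does the following, one learner at a time.

- If a free learner would send a message under some sign, fix it to such a sign.
- Then fix to $+1$ each free learner that receives a message.

A free learner has neither sent nor received anything in the window, under either sign. The simulation is therefore valid for every completion of the signs. Stop it as soon as $\lceil s/4\rceil\le s/2$ learners are fixed.

If it stops, complete the signs so that they sum to zero. Then $g_t=0$. Each fixed learner sends or receives a message, so the window contains at least $s/8$ messages.

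If it does not stop, fewer than $s/4$ learners are fixed, and the sequence $(\zeta_t)$ does not depend on the free signs. Give all free learners a common sign $\epsilon$ with $\epsilon\sum_t\zeta_t\ge0$. Then $g_t$ is constant on the window and $\epsilon g_t\ge1/2$.

In both cases the hypothesis of (2) holds. If $r\le sK/16$, at most $K/2$ windows are of the first kind. So either some window is inactive, or at least $K/2$ windows have $|A_k-A_{k-1}|\ge L/2$. Either way (2) gives $\mathcal R_o\ge s\rho/32$, a contradiction. ∎

**Comparison with existing works:** The lower bounds of [1] assume a static pattern and use specially constructed networks. Theorem 1 covers all patterns on every network, including those that signal by silence. Theorem 2 shows on every network that DB-TDOCO is optimal among static algorithms.

## V. Communication-Efficient DOCO Algorithm

### A. Algorithm Design

We call our algorithm regret-balancing DOCO (RB-DOCO). Its input is an integer $1\le K\le T/D$. By working in the affine hull of $\mathcal C$, we may assume that $\mathcal C$ has nonempty interior. Fix a root and a BFS tree, which has height at most $D$.

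**Blocks and rounds:** Use $2K$ blocks of length $\ell=5\lceil T/K\rceil\ge5D$, padding with zero losses after slot $T$. One copy of the algorithm plays the odd blocks and another plays the even blocks. Each copy communicates while the other plays. We describe one copy and call its blocks *rounds*. Let $\phi_k^j$ be the average of learner $j$'s losses in round $k\in[K]$, and let $\phi_k=\frac1n\sum_j\phi_k^j$.

**Reference distribution:** For $K\ge3$, set
$$\eta=\frac1{\sqrt K},\qquad\lambda=\frac{d\ln K}{\sqrt K},\qquad\sigma=\sqrt{\eta/\lambda},\qquad\delta=\sqrt{\lambda\eta}=\sqrt{\frac{d\ln K}K}.$$
The root maintains a convex function $V$ on $\mathcal C$, which serves as a surrogate for the cumulative loss. Let $\pi_V$ be the distribution on $\mathcal C$ with density proportional to
$$\exp\big(-\lambda\,[V(x)+|x|^2/(2\eta)]\big).$$
We use two standard facts.

- **(F1)** The distribution $\pi_V$ is $\sigma^{-2}$-strongly log-concave. By the logarithmic Sobolev inequality [19] and Herbst's argument, every $B$-Lipschitz $\psi$ satisfies $\mathbb E_{\pi_V}e^{\tau(\psi-\mathbb E\psi)}\le e^{\tau^2\sigma^2B^2/2}$ for all real $\tau$. In particular, $\operatorname{Var}_{\pi_V}\psi\le\sigma^2B^2$.
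- **(F2)** There is an absolute constant $\kappa\ge1$ such that $\mathbb EY^4\le\kappa^4(\mathbb EY^2)^2$ whenever $X$ is log-concave and $Y=\langle v,X-\mathbb EX\rangle$. This follows from Borell's lemma [20, Sec. 2.4].

**Epochs and groups:** Let $b=1/(8\kappa^2)$. The algorithm has a *long-message* version with $\theta=b$ and a *short-message* version with $\theta=b/(6\sqrt d)$. Set
$$N=\left\lfloor\frac{\theta}{10\kappa\delta}\right\rfloor,\qquad Z=20\kappa N\eta,\qquad\gamma=\sqrt{\frac{\ln K}{K}}.$$

If $K<3$ or $N=0$, each copy simply runs projected online gradient descent on $\phi_1,\dots,\phi_K$, with one convergecast and one broadcast per round. This *fallback* has regret $\mathcal{O}(\sqrt K)$ on these losses [21] and sends $\mathcal{O}(nK)$ messages.

Otherwise $1\le N\le K$. Divide the rounds into *epochs* of $N$ rounds, the last possibly shorter. List the learners in depth-first preorder of the tree. Cut the list into $N$ consecutive *groups* of size at most $\lceil n/N\rceil$, some possibly empty. From now on $x_k^q$ denotes the model played by all of group $q$ throughout round $k$.

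---

**Algorithm 1: RB-DOCO (one copy).**

**Initialization:** $V\leftarrow0$ and $w_1^q\leftarrow1/N$ for $q\in[N]$.

**For** each epoch:

1. **Broadcast.** The root computes the mean $a$ and covariance $\Sigma$ of $\pi_V$ and broadcasts $a$. (The first $a$ is known to everyone.) Every group sets its model to $a$, and the root sets the *loads* $c^q\leftarrow0$. Within this epoch, write $\|x\|=|\Sigma^{-1/2}x|$ and $\|v\|_*=|\Sigma^{1/2}v|$.

2. **For** each round $k$ of the epoch, let $p_k$ be the mean of the current $\pi_V$. After the round is played:

   - **Poll.** The root draws $J_k$ uniformly from $[n]$ and fetches $\hat g_k=\nabla\phi_k^{J_k}(a)$.
   - **Global update.** The root sets $V\leftarrow V+\langle\hat g_k,\cdot-a\rangle$ and
   $$z_k^q=\langle\hat g_k,x_k^q-p_k\rangle,\qquad w_{k+1}^q\propto w_k^q\,e^{\gamma z_k^q/Z},\qquad\sum_qw_{k+1}^q=1.$$
   - **Repair** (omitted in the last round of the epoch). The root computes
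   $$e_k=p_{k+1}-\sum_qw_{k+1}^qx_k^q$$
   and picks the group $q$ minimizing $c^q+\|e_k\|/w_{k+1}^q$. It replaces $c^q$ by this value and sends group $q$ the model $x_{k+1}^q=x_k^q+e_k/w_{k+1}^q$. All other groups keep their models.

3. **Convergecast.** Define
$$g_k=\frac1n\sum_j\nabla\phi_k^j(a),\qquad h_k(x)=\phi_k(x)-\phi_k(a)-\langle g_k,x-a\rangle,$$
and let $H$ be the sum of $h_k$ over the epoch. It is an average of functions known to the individual learners.

   - *Long messages:* convergecast the function $H$, and let $\psi=H$.
   - *Short messages:* the root draws $\xi$ uniformly from $\{\pm1\}^d$ and broadcasts $y=a+(b/\sqrt d)\Sigma^{1/2}\xi$. Convergecast $H(y)$ and a subgradient $s_y$ of $H$ at $y$. Let $\psi(x)=(H(y)+\langle s_y,x-y\rangle)_+$.

   The root sets $V\leftarrow V+\psi$.

---

The broadcast and repair steps ensure that, in every round,
$$\sum_qw_k^qx_k^q=p_k,\qquad\text{and hence}\qquad\sum_qw_k^qz_k^q=0. \tag{4}$$

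### B. Theoretical Advantages of RB-DOCO

**Theorem 3:** *For every connected network, every integer $1\le K\le T/D$, and every adversary, both versions of RB-DOCO play feasible models and satisfy*
$$\mathbb E\max_{i\in[n]}\mathcal R_i=\mathcal{O}(nT/\sqrt K).$$
*In every execution, the number of messages is*
$$\mathcal{O}\Big(DK+n\min\big\{K,\sqrt{dK\ln(2K)}\big\}\Big)\quad\text{with long messages},$$
$$\mathcal{O}\Big(DK+n\min\big\{K,\,d\sqrt{K\ln(2K)}\big\}\Big)\quad\text{with short messages}.$$

For a given network, $d$, and $T$, let $M(R)$ be the least expected message budget that suffices, on every feasible region, to guarantee $\max_i\mathbb E\mathcal R_i\le R$ against every adversary.

**Corollary 1:** *There are absolute constants $C_0,c_0>0$ such that the following holds on every connected network. If $C_0n\sqrt{DT}\le R\le c_0nT$ and $K=(nT/R)^2$, then*
$$\Omega\Big(DK+n\sqrt{K\min\{d,K\}}\Big)\le M(R)\le\mathcal{O}\Big(DK+n\sqrt{K\min\{d\ln K,K\}}\Big).$$

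*Proof:* Apply Theorem 1 with $\lfloor K/257^2\rfloor$, and Theorem 3 with $\lceil CK\rceil$ for a large absolute constant $C$. The constants $c_0$ and $C_0$ are chosen to make both parameters admissible. ∎

Taking $K=\Theta(T/D)$ answers the question of Section I.

**Corollary 2:** *Let $T/D$ exceed a large absolute constant, and let $T/\ln T\ge dn^2/D$. Then regret $C_0n\sqrt{DT}$ costs $\Theta(T)$ messages on every connected network. If $T/\ln T\ge d^2n^2/D$, short messages suffice.*

The proof of Theorem 3 rests on three lemmas. Each concerns one epoch and uses that epoch's $a$, $\Sigma$, and norms. The first shows that a sufficiently spread-out distribution pays for the curvature at every point near $a$.

**Lemma 1:** *Let $\vartheta>0$, and let $X\in\mathcal C$ be a random point with $\mathbb E\langle v,X-a\rangle_+\ge2\vartheta\|v\|_*$ for all $v$. Then every $x$ with $\|x-a\|\le\vartheta$ lies in the interior of $\mathcal C$. Moreover, $h(x)\le\mathbb Eh(X)$ for every convex $h\ge0$ on $\mathcal C$ with $h(a)=0$.*

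*Proof:* For $v\neq0$,
$$\max_{u\in\mathcal C}\langle v,u-a\rangle\ge2\vartheta\|v\|_*>\langle v,x-a\rangle,$$
so $x$ is an interior point. Let $v$ be a subgradient of $h$ at $x$. Since $h(a)=0$, we have $h(x)\le\langle v,x-a\rangle\le\vartheta\|v\|_*$. Since $h\ge0$,
$$h(X)\ge\langle v,X-x\rangle_+\ge\langle v,X-a\rangle_+-\vartheta\|v\|_*.$$
Taking expectations gives $\mathbb Eh(X)\ge\vartheta\|v\|_*\ge h(x)$. ∎

The second lemma shows that the reference distribution changes little within an epoch.

**Lemma 2:** *Let $V_0$ be the value of $V$ at the start of the epoch.*

*(a) If $W$ is convex and $W-V_0$ is $3N$-Lipschitz, then $X\sim\pi_W$ satisfies the hypothesis of Lemma 1 with $\vartheta=b$.*

*(b) For consecutive rounds of the epoch, $\|p_{k+1}-p_k\|\le\Delta$, where $\Delta=2\kappa\delta$.*

*Proof:* Write $\mathbb E_0$ for expectation under $\pi_{V_0}$. Let $U=W-V_0-\mathbb E_0[W-V_0]$. The density of $\pi_W$ relative to $\pi_{V_0}$ is $\omega=e^{-\lambda U}/\mathbb E_0e^{-\lambda U}$, and its denominator is at least $1$ by Jensen's inequality. By (F1) and $N\delta\le b/10$,
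$$\mathbb E_0(\omega-1)^2\le e^{18N^2\delta^2}-1\le b^2. \tag{5}$$

Let $\|v\|_*=1$ and $Y=\langle v,X-a\rangle$, so that $\mathbb E_0Y=0$ and $\mathbb E_0Y^2=1$. Hölder's inequality and (F2) give $\mathbb E_0|Y|\ge\kappa^{-2}$, and hence $\mathbb E_0Y_+\ge4b$. By (5) and Cauchy–Schwarz, $\mathbb E_{\pi_W}Y_+\ge3b$. This proves (a).

Similarly, $\operatorname{Var}_{\pi_W}Y\le\mathbb E_0[\omega Y^2]\le2\kappa^2$. Apply this to $W_\tau=V+\tau\langle\hat g_k,\cdot-a\rangle$ for $\tau\in[0,1]$, where $V$ is the value before the update in round $k$. Using (F1),
$$\left|\frac{d}{d\tau}\mathbb E_{\pi_{W_\tau}}Y\right|=\lambda\left|\operatorname{Cov}_{\pi_{W_\tau}}(Y,\langle\hat g_k,X\rangle)\right|\le\sqrt2\,\kappa\lambda\sigma\le\Delta.$$
Integrating over $\tau$ and maximizing over $v$ proves (b). ∎

The third lemma shows that a single group can absorb each repair without moving far.

**Lemma 3:** *Throughout the epoch, $c^q\le5N\Delta$ for all $q$. Consequently, for all $q,q'$,*
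$$\|x_k^q-a\|\le\theta,\qquad|x_k^q-x_k^{q'}|\le Z,\qquad|x_k^q-p_k|\le Z.$$

*Proof:* We first derive the consequences from the load bound. The load is the total distance that a group has moved in the epoch, so $\|x_k^q-a\|\le5N\Delta\le\theta$. By (F1), $\Sigma\preceq\sigma^2I$. Hence $|x_k^q-x_k^{q'}|\le10N\Delta\sigma=Z$. The last inequality follows from (4).

We prove the load bound by induction. Suppose that it holds up to round $k$. In each of these rounds the numbers $z^q$ lie in an interval of length $Z$, so each weight changes by a factor in $[e^{-\gamma},e^\gamma]$. Also $\gamma N\le\delta N\le1/10$. By (4),
$$e_k=(p_{k+1}-p_k)-\sum_q(w_{k+1}^q-w_k^q)(x_k^q-a).$$
Lemma 2(b) now gives
$$\|e_k\|\le\Delta+2\gamma\cdot5N\Delta\le2\Delta.$$
The same bound holds for the earlier repairs of the epoch.

An earlier repair in round $j$ added $\|e_j\|/w_{j+1}^q$ to one load $c^q$. Since then, the weight of that group has grown by a factor of at most $e^{\gamma N}\le3/2$. Just before the repair in round $k$, we therefore have $\sum_qw_{k+1}^qc^q\le3N\Delta$. A minimum is at most a weighted average, so
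$$\min_q\left(c^q+\frac{\|e_k\|}{w_{k+1}^q}\right)\le\sum_qw_{k+1}^qc^q+N\|e_k\|\le5N\Delta.$$
The left side is the only new load. ∎

**Proof of Theorem 3.**

We analyze Algorithm 1 and return to the fallback in steps 5 and 6.

*1) Feasibility:* By Lemmas 1, 2(a), and 3, all models lie in the interior of $\mathcal C$. So does $y$, because $\|y-a\|=b$.

Each $h_k$ is convex, nonnegative, $2$-Lipschitz, and zero at $a$. In both versions, $\psi$ is therefore convex with $0\le\psi\le H$ and $\psi(a)=0$. Its Lipschitz constant is at most twice the length of the epoch. Thus $V$ remains convex, Lemma 2(a) applies to its value at the end of each epoch, and its final value $V_{\rm fin}$ is $3K$-Lipschitz.

*2) Decomposing the regret:* Let $a_k$ be the point $a$ of the epoch containing round $k$, and let $m_k=g_k-\hat g_k$. Since $\psi\le H$,
$$V_{\rm fin}(u)\le\sum_k\big(\langle\hat g_k,u-a_k\rangle+h_k(u)\big).$$
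For every group $q$ and every $u\in\mathcal C$, it follows that
$$\sum_k\big(\phi_k(x_k^q)-\phi_k(u)\big)\le\sum_kz_k^q+\sum_k\langle m_k,x_k^q-u\rangle+Q, \tag{6}$$
where
$$Q=\sum_k\Big(\langle\hat g_k,p_k-a_k\rangle+\max_{q'}h_k(x_k^{q'})\Big)-\min_{\mathcal C}V_{\rm fin}.$$
We will use the following consequence of the parameter choices:
$$Z\sqrt{K\ln K}=20\kappa N\sqrt{\ln K}\le2\theta\sqrt{K/d}\le\sqrt K/4. \tag{7}$$

*3) Bounding the cost of stale models:* By (4), Lemma 3, and Hoeffding's lemma, $\sum_qw_k^qe^{\gamma z_k^q/Z}\le e^{\gamma^2/8}$. The product of the left sides over $k$ equals $\frac1N\sum_q\exp(\gamma\sum_kz_k^q/Z)$. Hence, by (7),
$$\max_q\sum_kz_k^q\le Z\left(\frac{\ln N}\gamma+\frac{\gamma K}8\right)\le\sqrt K.$$

*4) Bounding the sampling error:* The index $J_k$ is drawn after $\phi_k^1,\dots,\phi_k^n$, $p_k$, and all $x_k^q$ are determined. So $(m_k)$ is a martingale difference sequence, with $|m_k|\le2$ and $\mathbb E|m_k|^2\le1$. Thus
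$$\mathbb E\sum_k\langle m_k,p_k\rangle=0,\qquad\mathbb E\Big|\sum_km_k\Big|\le\sqrt K.$$
The $N$ martingales $\sum_k\langle m_k,x_k^q-p_k\rangle$ have increments bounded by $2Z$. By the Azuma–Hoeffding moment bound, the expected maximum of their final values is at most $2Z\sqrt{2K\ln N}\le\sqrt K$. Altogether,
$$\mathbb E\max_{q,u}\sum_k\langle m_k,x_k^q-u\rangle\le2\sqrt K.$$

*5) Bounding $Q$:* Define the potential
$$\Phi(V)=-\frac1\lambda\ln\left(\frac1{\operatorname{vol}\mathcal C}\int_{\mathcal C}e^{-\lambda[V(x)+|x|^2/(2\eta)]}\,dx\right).$$
For an increment $\chi$,
$$\Phi(V+\chi)-\Phi(V)=-\frac1\lambda\ln\mathbb E_{\pi_V}e^{-\lambda\chi}=\frac1\lambda\ln\mathbb E_{\pi_{V+\chi}}e^{\lambda\chi}.$$
By the first form and (F1), the global update in round $k$ changes $\Phi$ by at least $\langle\hat g_k,p_k-a_k\rangle-\eta/2$. By the second form and Jensen's inequality, the update at the end of an epoch raises $\Phi$ by at least $\mathbb E_{\pi_{V+\psi}}\psi$.

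We show that this last increase pays for the curvature terms of the epoch. With long messages, Lemmas 1, 2(a), and 3 give
$$\sum_{k\in\text{epoch}}\max_qh_k(x_k^q)\le\mathbb E_{\pi_{V+H}}H.$$
With short messages, (1) gives
$$\mathbb E_\xi\langle v,y-a\rangle_+\ge\frac{b}{2\sqrt{2d}}\|v\|_*\ge2\theta\|v\|_*.$$
Apply Lemma 1 first to each $h_k$, with the random point $y$ and radius $\theta$. Then, for each fixed $\xi$, apply it to $\psi$, with $X\sim\pi_{V+\psi}$ and radius $b$. This yields
$$\sum_{k\in\text{epoch}}\max_qh_k(x_k^q)\le\mathbb E_\xi H(y)=\mathbb E_\xi\psi(y)\le\mathbb E_\xi\mathbb E_{\pi_{V+\psi}}\psi.$$
Here we condition on everything before $\xi$ is drawn, which includes all losses of the epoch.

Summing the increments and using $\Phi(0)\ge0$, we obtain
$$\mathbb EQ\le\eta K/2+\mathbb E\big[\Phi(V_{\rm fin})-\min V_{\rm fin}\big].$$
Let $u^*$ minimize $V_{\rm fin}$. The set $(1-1/K)u^*+\mathcal C/K$ occupies a fraction $K^{-d}$ of $\mathcal C$, and on it $V_{\rm fin}\le V_{\rm fin}(u^*)+6$. Therefore
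$$\mathbb EQ\le\frac{\eta K}2+6+\frac1{2\eta}+\frac{d\ln K}\lambda=2\sqrt K+6.$$

By steps 3–5, the expected maximum of the left side of (6) over $q$ and $u$ is at most $5\sqrt K+6$. The fallback has a bound of the same order. Multiplying by $n\ell$ and adding the two copies proves the regret bound.

*6) Counting messages and slots:* A poll takes at most $2D$ messages and slots. Because groups are intervals in preorder, every ancestor of a group member is either in the group or an ancestor of its first member. A repair therefore takes at most $D+\lceil n/N\rceil$ messages and $D$ slots. The end of an epoch, including the next broadcast of $a$, takes at most $3n$ messages and $3D$ slots.

All communication between two rounds of a copy thus fits in $5D\le\ell$ slots. The total number of messages is $\mathcal{O}(DK+nK/N)$. For $N\ge1$ we have $1/N=\mathcal{O}(\min\{1,\delta/\theta\})$, and substituting $\delta$ and $\theta$ gives the stated bounds. The fallback is used only if $K<3$ or $\delta/\theta>1/(10\kappa)$. In those cases its $\mathcal{O}(nK)$ short messages satisfy the same bounds. ∎

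**Comparison with existing works:** The short-message version has the same assumptions on losses, the same adversary, and the same order of message length as DB-TDOCO. Under the conditions of Corollary 2, it reduces the number of messages by a factor of order $n/D$. Its regret guarantee is in expectation, and Theorem 2 shows that randomization cannot be avoided. It also asks more of the root, which computes means and covariances of log-concave distributions in place of projections.

## VI. Algorithm Analysis on Typical Networks

Table II applies the results to three common topologies in fixed dimension.

**TABLE II.** Messages at the minimax regret, for fixed $d$ and $T\gg n$. Both algorithms use short messages.

| Network | Minimax regret | DB-TDOCO [1] | RB-DOCO | Lower bound |
|---|---|---|---|---|
| Cycle | $\Theta(n^{3/2}\sqrt T)$ | $\mathcal{O}(T)$ | $\mathcal{O}(T)$ | $\Omega(T)$ |
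| Square grid | $\Theta(n^{5/4}\sqrt T)$ | $\mathcal{O}(\sqrt n\,T)$ | $\mathcal{O}(T+n^{3/4}\sqrt{T\ln T})$ | $\Omega(T+n^{3/4}\sqrt T)$ |
| Clique | $\Theta(n\sqrt T)$ | $\mathcal{O}(nT)$ | $\mathcal{O}(T+n\sqrt{T\ln T})$ | $\Omega(T+n\sqrt T)$ |

On the cycle, reaching one distant learner costs as much as reaching everyone, so there is nothing to save. On the grid and the clique, the savings over long horizons are of order $\sqrt n$ and $n$.

The leading term is the same in all three rows because the diameter cancels. A learner under attack needs news every $\Theta(D)$ slots, and each delivery takes $\Theta(D)$ messages.

## VII. Conclusion

Over long horizons, every connected network attains its minimax regret with a constant number of messages per slot on average, even against an adversary who reads all traffic. No network can do so with asymptotically fewer. Any asymptotic saving over DB-TDOCO requires a loss-dependent schedule, randomness, and disagreement among the learners.

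For general regret levels, the term $DK$ in our bounds is tight up to a constant. The other term is tight up to a factor $\sqrt{\ln K}$ for unrestricted messages and $\sqrt{d\ln K}$ for short messages. We leave open these two gaps, as well as whether the same guarantees are possible with only projections at the root.
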